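# Algebraic error lower bounds for gradient-trained ReLU networks of any depth, under Gaussian initialization and polynomial weight growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU networks can approximate analytic functions at an exponential rate. Adcock and Dexter showed that a handcrafted network can be trained to such a rate from $m$ random samples, yet their standard networks, trained by Adam, fell far short of it. We prove that a gap of this kind is unavoidable. Consider a fully-connected ReLU network of width $N$ and any depth, initialized with Gaussian weights and biases. Train it on $m$ uniform samples from $(-1,1)^d$ by any gradient method, without weight decay or pruning, for any length of time. Let $\kappa$ measure the growth of its first two weight matrices. For every $C^1$ target whose gradient is nonzero at some vertex of the cube, $\kappa$ times the $L^2$ error is at least $cN^{-1/2}m^{-1/2-3/(2d)}$. This holds in root mean square for all widths, and with high probability once $N\gtrsim m^{1/d}$. An algebraic bound also holds for every nonconstant function analytic on the closed cube. For Adam, $\kappa$ is controlled by the sum of the learning rates, so no assumption on the trajectory is needed. The exponents are sharp within a larger class of procedures that contains all gradient methods. We also prove algebraic lower bounds at interior points when the input is encoded periodically, and at most points of $(0,1)^d$ when the dimension and the width are large.

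## 1. Introduction

Approximation theory places deep neural networks (DNNs) with the ReLU activation on a par with spectral methods. A function that is holomorphic near $[-1,1]^d$ can be approximated to accuracy $\epsilon$ by a ReLU network whose size is polylogarithmic in $1/\epsilon$ [20, 22].

Adcock and Dexter [2] asked whether this accuracy survives training, and obtained two contrasting answers. Their *practical existence theorem* gives a ReLU architecture with fixed, handcrafted hidden layers. When its output layer is trained on $m$ random samples, the error is of order $\exp(-c\,m^{1/(2d)})$, up to logarithms in the exponent. Their experiments used fully-connected networks with random initial weights and biases, trained by Adam. These rarely reached more than four digits, even on targets for which compressed sensing (CS) reached seven or eight.

Practical existence theory has since been developed considerably [1]. In particular, fully-connected tanh networks are known to have uncountably many good minimizers [3]. The question behind the experiments is a different one: *can gradient training of a randomly initialized ReLU network converge exponentially, given enough depth, enough time and a good enough optimizer?* We show that in the setting of [2] it cannot do so in mean square, unless the width or the weights grow faster than every power of $m$.

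### 1.1. Challenges

Four kinds of lower bounds are available, and none settles this question.

**(i) Sampling bounds.** Grohs and Voigtlaender [12] and Berner, Grohs and Voigtlaender [4] prove that certain large classes of well-approximable functions cannot be learned quickly by any algorithm. Such arguments cannot apply to the analytic classes of [2], which CS learns at an exponential rate.

**(ii) Counting linear pieces.** At a fixed depth, ReLU networks approximate smooth nonaffine functions only algebraically [22]. The exponent grows with the depth, and the obstruction disappears for deep networks. Networks have few pieces at initialization [13], but this does not constrain the outcome of a long training run.

**(iii) Analysis near initialization.** Chen, Li and Lin [6] prove that random initialization limits the learning rate of very wide networks in the kernel regime, with noisy labels. Holzmüller and Steinwart [15] prove inconsistency of two-layer networks for particular data distributions. Both arguments track the training dynamics, for which no comparable description is known at general width, depth and time.

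**(iv) Inactive neurons.** It is well known that a neuron which is inactive on all the data receives no gradient [21]. This can make a whole network constant when the depth is very large relative to the width [7, 19]. The closest works to ours are those of Do, Hannibal and Jentzen [9] and Do, Jentzen and Riekert [10]. They show that Adam and related methods fail to reach a global minimizer or the optimal risk. Their conclusions concern exact optimality, and leave open whether the error can be exponentially small.

### 1.2. Contributions

Our bounds concern gradient methods without weight decay or pruning, and hold for every depth and training time. They are stated for the error multiplied by the weight growth factor $\kappa$ in (2.2).

**1.** For Gaussian weights and biases and uniform samples on $(-1,1)^d$, we prove an algebraic lower bound in every $L^p$ norm, for each nonconstant function analytic on the closed cube (Theorem 3.2). It holds in root mean square for all widths $N$, and with high probability when $N\gtrsim m^{1/d}$.

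**2.** For Adam we eliminate $\kappa$ (Corollary 3.3). With the hyperparameters and smooth test functions of [2], the $L^2$ error, averaged over samples and initializations, is at least $cN^{-1}m^{-1/2-2/d}/\log(2m)$.

**3.** The proofs apply to a larger class of *admissible* procedures. Within this class, the $L^2$ rate is sharp for targets with nonzero gradient at a vertex, and the width threshold $m^{1/d}$ is sharp as well (Theorem 3.5).

**4.** The obstruction is not confined to boundaries. With a periodic input encoding, it appears at interior points for arbitrary sample locations (Theorem 3.6). On $(0,1)^d$, with $N\ge d\gtrsim\log m$ and $N$ slightly above $m^{4/3}$, it affects most points for targets with a partial derivative bounded away from zero, even if the initial biases vanish (Theorem 3.7).

### 1.3. Conclusions

Inactive neurons are usually regarded as lost capacity, which a large network can afford. We show that they are also a source of noise. A first-layer neuron may be inactive at every sample and active elsewhere in the domain. Training never observes its outgoing weights, so they remain Gaussian and independent of everything that is learned. Wherever the neuron is active, the later layers therefore see the input through a noisy channel. No choice of those layers can remove the noise, and this is why depth and training time do not enter the bounds.

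### 1.4. Outlook

The results have definite limits. They use the fact that ReLU vanishes on a half-line, and do not cover leaky ReLU or tanh. Theorem 3.2 locates the error near a vertex. It does not apply if all $2^d$ vertices are sampled or if the first-layer biases start at zero. Deleting the inactive neurons, which is not a gradient step, removes the obstruction.

The constants in Theorem 3.2 also decay quickly with $d$. We therefore do not claim that this mechanism is the largest part of the errors measured in [2]. We prove that it alone rules out exponential convergence.

### 1.5. Outline

Section 2 defines the networks and training procedures, Section 3 states the results, and Section 4 lists open problems. The proofs are in Appendix A.

## 2. Framework

### 2.1. Problem formulation

Let $\mathcal U=(-1,1)^d$ and let $\varrho$ be the uniform probability measure on $\mathcal U$. The task is to approximate $f:\mathcal U\to\mathbb R$ from the data $\{(x_i,f(x_i))\}_{i=1}^m$. Unless stated otherwise, the $x_i$ are independent with law $\varrho$. We write $\|\cdot\|_{L^p}$ for the $L^p(\varrho)$ norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

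### 2.2. Deep learning

Let $\rho(t)=\max\{0,t\}$. We consider networks
$$\Phi_\theta=\mathcal A_{L+1}\circ\rho\circ\mathcal A_L\circ\cdots\circ\rho\circ\mathcal A_0,\qquad \mathcal A_l(z)=W_lz+b_l,$$
with $L\ge0$, scalar output and hidden layers of width $N$. Here $\theta$ collects all weights and biases. Let $w_j$ be the $j$th row of $W_0$ and $v_j\in\mathbb R^n$ the $j$th column of $W_1$. Thus $n=N$ if $L\ge1$, and $n=1$ if $L=0$. Then
$$\Phi_\theta(x)=G_\theta\Big(b_1+\sum_{j=1}^N\rho(w_j\cdot x+b_{0j})\,v_j\Big),\tag{2.1}$$
where $G_\theta:\mathbb R^n\to\mathbb R$ represents the remaining layers.

**Assumption 2.1** (Initialization). In the initial parameter $\theta^0$, the entries of $W_0$ and $b_0$ have law $\mathcal N(0,\sigma_0^2)$ and those of $W_1$ have law $\mathcal N(0,\sigma_1^2)$, where $\sigma_0,\sigma_1>0$. These entries are independent of each other and of the remaining initial parameters, which are otherwise arbitrary. The initialization, the samples and any random seed used in training are mutually independent.

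The default choice in [2] is $\sigma_0=\sigma_1=0.1$. We measure the first two weight matrices against their initial scale through the *growth factor*
$$\kappa(\theta)=\max\Big\{1,\frac{\|W_0\|}{\sigma_0\sqrt N}\Big\}\cdot\max\Big\{1,\frac{\|W_1\|}{\sigma_1\sqrt N}\Big\}.\tag{2.2}$$
A standard Gaussian $a\times b$ matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$ [8]. Hence
$$\mathbb P\big(\kappa(\theta^0)>(1+\sqrt d+t)(2+t)\big)\le2e^{-t^2/2},\qquad t\ge0.\tag{2.3}$$

### 2.3. Training procedures

The next definition adapts the zero-respecting algorithms of Carmon, Duchi, Hinder and Sidford [5].

**Definition 2.2** (Gradient method). A gradient method generates iterates $\theta^0,\theta^1,\ldots$. At each iterate it receives the values $\Phi_{\theta^t}(x_i)$ and the backpropagation gradients $\nabla_\theta\Phi_{\theta^t}(x_i)$ for $i=1,\dots,m$, with any convention for $\rho'(0)$. A parameter is *exposed* once its entry in one of these gradients has been nonzero. Each step changes only exposed parameters.

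The new values, the decision to stop and the choice of returned iterate are arbitrary measurable functions of the data, a random seed, the values and gradients received so far, and the past values of the exposed parameters. The output $\hat\theta$ is the returned iterate, or the limit of the iterates.

This covers SGD, momentum, Adagrad, RMSProp, Adam, nonlinear conjugate gradients, L-BFGS and damped Gauss–Newton. It allows any batch sizes, learning rates, line searches and checkpoints, and any loss that depends on the network only through its values at the samples. We write $\hat\Phi=\Phi_{\hat\theta}$ and $\hat\kappa=\kappa(\hat\theta)$.

Let $\xi_j(x)=w_j\cdot x+b_{0j}$ be the preactivation of the $j$th first-layer neuron *at initialization*. We call this neuron *dormant* if $\xi_j(x_i)<0$ for all $i$, and write $D$ for the set of dormant neurons.

**Definition 2.3** (Admissible procedure). A measurable map from the data, the seed and $\theta^0$ to $\hat\theta$ is admissible if

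1. the parameters $w_j,b_{0j},v_j$ with $j\in D$ keep their initial values, and
2. the other entries of $\hat\theta$ do not depend on $(v_j)_{j\in D}$.

An admissible procedure may know $f$ completely and use unlimited computation.

**Lemma 2.4.** *Every gradient method is admissible.*

## 3. Theoretical results

### 3.1. The algebraic barrier

**Assumption 3.1.** For some $k\ge1$ we have $f\in C^k([-1,1]^d)$. At some vertex of the cube, $k$ is the lowest positive order of a nonzero partial derivative of $f$.

Every nonconstant function analytic on the closed cube satisfies this for some $k$. The smooth test functions of [2] satisfy it with $k=1$, as does every nonconstant affine function.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold. Let $1\le p\le\infty$ and*
$$\alpha=\frac1p+\frac{2k+1}{2d}.$$
*For all $m,N\ge1$ and $L\ge0$, every admissible procedure, and hence every gradient method, satisfies the following.*

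*(a) There is $c>0$, depending only on $d$ and $f$, such that*
$$\Big(\mathbb E\big[\hat\kappa^2\|f-\hat\Phi\|_{L^p}^2\big]\Big)^{1/2}\ge c\,N^{-1/2}m^{-\alpha}.$$

*(b) For $0<\varepsilon<1$ there are $c_\varepsilon,C_\varepsilon>0$, depending only on $d$, $f$ and $\varepsilon$, such that if $N\ge C_\varepsilon m^{1/d}$, then with probability at least $1-\varepsilon$,*
$$\hat\kappa\,\|f-\hat\Phi\|_{L^p}\ge c_\varepsilon\,N^{-1/2}m^{-\alpha}.$$

The theorem concerns each fixed target, rather than a worst case over a class. It applies equally when the training loss is zero.

For $k=1$ and $p=\infty$, part (b) says that uniform accuracy $\epsilon$ requires
$$\hat\kappa^2\,N\,m^{3/d}\gtrsim\epsilon^{-2}.$$
Thus each further digit multiplies the required product by one hundred. In the practical existence theorem, by contrast, both the sample size and the network size are polylogarithmic in $1/\epsilon$.

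### 3.2. Training with Adam

**Corollary 3.3.** *In the setting of Theorem 3.2, train with Adam [18] using any batches, parameters $0\le\beta_1<\sqrt{\beta_2}<1$, and nonnegative learning rates with sum at most $S$. Set*
$$\Gamma=(1+S/\sigma_0)(1+\sqrt N S/\sigma_1).$$
*Then, for all $m$, $N$ and $L$,*
$$\mathbb E\|f-\hat\Phi\|_{L^p}\ge\frac{c\,N^{-1/2}m^{-\alpha-1/(2d)}}{\Gamma\log(2m)}.$$
*If $N\ge C_\varepsilon m^{1/d}$, then $\|f-\hat\Phi\|_{L^p}\ge c_\varepsilon\Gamma^{-1}N^{-1/2}m^{-\alpha}$ with probability at least $1-\varepsilon$. The constants now depend also on $\beta_1$ and $\beta_2$.*

The full-batch protocol of [2] has $\beta_1=0.9$, $\beta_2=0.999$ and $S<8$, in both single and double precision. For $k=1$ we obtain, at every width and depth,
$$\mathbb E\|f-\hat\Phi\|_{L^2}\ge\frac{c}{N\,m^{1/2+2/d}\log(2m)}.$$
This expectation includes the initialization, whose seed was held fixed in [2].

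**Remark 3.4.** Uniform initializations are also tested in [2]. Suppose the Gaussian laws in Assumption 2.1 are replaced by the uniform laws on $[-\sigma_0,\sigma_0]$ and $[-\sigma_1,\sigma_1]$. Then Theorem 3.2(b) holds with right-hand side $c_\varepsilon N^{-2}m^{-1/p-k/d}$. See §A.3.

### 3.3. Sharpness among admissible procedures

**Theorem 3.5.** *Suppose that Assumption 2.1 holds and $f$ is Lipschitz. Let $m\ge1$, $N\ge4d$, $K\ge1$ and $\zeta>0$. For every $L\ge L_0(d,f,\zeta)$ there is an admissible procedure, depending on $f$, with $\hat\kappa\le4K\kappa(\theta^0)$ and the following properties.*

*(a) For $0<\varepsilon<1$, with probability at least $1-\varepsilon-e^{-N/8}$,*
$$\|f-\hat\Phi\|_{L^2}\le\zeta+C\varepsilon^{-1/2}K^{-1}N^{-1/2}m^{-1/2-3/(2d)}.$$

*(b) With probability at least $1-CNm^{-1/d}-e^{-N/8}$, we have $\|f-\hat\Phi\|_{L^\infty}\le\zeta$.*

*Here $C$ depends only on $d$ and $f$.*

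Since $\zeta$ is arbitrary, part (a) shows that the powers of $m$, $N$ and $\hat\kappa$ in Theorem 3.2(b) are optimal for $p=2$ and $k=1$. Part (b) shows that the width condition there has the right order. This procedure is a theoretical benchmark, and we do not assert that Adam attains it.

### 3.4. Interior points and arbitrary samples

Periodic problems are commonly handled by feeding the network the encoded input
$$\iota(x)=\pi^{-1}(\cos\pi x_l,\ \sin\pi x_l)_{l=1}^d\in\mathbb R^{2d}.$$
The definitions in §2 apply with $w_j\cdot x$ replaced by $w_j\cdot\iota(x)$. In this setting no choice of sample points avoids the barrier.

**Theorem 3.6.** *Use the encoding $\iota$ and Assumption 2.1, and let $x_1,\dots,x_m\in\mathcal U$ be arbitrary fixed points. Let $Q\subset\mathcal U$ be a closed axis-parallel cube on which $f$ is $C^1$ and some first partial derivative has no zero. For all $N$ and $L$, every admissible procedure satisfies*
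$$\Big(\mathbb E\Big[\hat\kappa^2\int_Q|f-\hat\Phi|^2\,d\varrho\Big]\Big)^{1/2}\ge c\,N^{-1/2}m^{-1/2-3/d}.$$
*If $0<\varepsilon<1$ and $N\ge C_\varepsilon m^{1+2/d}$, then with probability at least $1-\varepsilon$,*
$$\hat\kappa\,|f-\hat\Phi|\ge c_\varepsilon N^{-1/2}m^{-1/2-3/d}$$
*on a subset of $Q$ of measure at least $c$. The constants depend only on $d$, $f$, $Q$ and, where indicated, $\varepsilon$.*

### 3.5. High dimensions

For inputs normalized to $(0,1)^d$, the constants can be made independent of $d$, and the bound holds at most points.

**Theorem 3.7.** *Replace $\mathcal U$ by $(0,1)^d$, again with independent uniform samples. Suppose that Assumption 2.1 holds, either as stated or with $b_0=0$. Let $f\in C^1([0,1]^d)$ satisfy $|\partial_1f|\ge\gamma>0$. For $0<\eta,\varepsilon<1$ there are $c,C>0$, depending only on $\eta$ and $\varepsilon$, with the following property. If $m\ge C$ and $N\ge d\ge C\log m$, then for all $L$, every admissible procedure satisfies*
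$$\Big(\mathbb E\big[\hat\kappa^2\|f-\hat\Phi\|_{L^2}^2\big]\Big)^{1/2}\ge c\,\gamma\sqrt{d/N}\;m^{-2/3-\eta}.$$
*If also $N\ge m^{4/3+3\eta}$, then with probability at least $1-\varepsilon$,*
$$\hat\kappa\,|f-\hat\Phi|\ge c\,\gamma\sqrt{d/N}\;m^{-2/3-\eta}$$
*on a set of measure at least $1-\varepsilon$.*

The theorem applies even to $f(x)=x_1$. By comparison, sparse polynomial methods attain dimension-independent algebraic rates of arbitrarily high order on sufficiently anisotropic holomorphic classes [1].

## 4. Conclusions

For the randomly initialized ReLU networks of [2], with polynomial width and weight growth, gradient training cannot reproduce the exponential rate of the practical existence theorem in mean square. More depth and a better gradient method do not change this. Exponential accuracy requires a change outside that framework, for instance to the initialization, the sampling, the activation or the treatment of inactive neurons.

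Two problems remain open. The first is whether Adam still faces an algebraic barrier once dormant neurons are deleted. Theorem 3.5(b) shows that admissibility alone cannot decide this. The second is the exact rate for Adam, which may be slower than our lower bounds.

## Appendix A. Proofs

Throughout, $c$ and $C$ denote positive constants with the dependence stated in the result being proved.

### A.1. Proof of Lemma 2.4

We show by induction that in $\theta^t$ the parameters of dormant neurons have their initial values, and the other entries do not depend on $(v_j)_{j\in D}$. This holds for $t=0$.

Suppose it holds up to step $t$, and let $j\in D$. Then $\rho(\xi_j(x_i))=\rho'(\xi_j(x_i))=0$ for every $i$. The derivatives of $\Phi_{\theta^t}(x_i)$ with respect to $w_j$, $b_{0j}$ and $v_j$ therefore vanish, so these parameters remain unexposed.

Moreover, $v_j$ is multiplied by $\rho(\xi_j(x_i))$ in the forward pass and by $\rho'(\xi_j(x_i))$ in the backward pass. Hence nothing available to the method depends on $(v_j)_{j\in D}$. This proves the claim for $t+1$. It also shows that the stopping decision and the index of the returned iterate do not depend on these columns. Both conditions of Definition 2.3 pass to limits. ∎

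### A.2. Dormant neurons as a noisy channel

Let $\mathcal F$ be the $\sigma$-algebra generated by the samples, the seed and all initial parameters other than $(v_j)_{j\in D}$. The set $D$ is determined by the samples, $W_0$ and $b_0$. Given $\mathcal F$, the columns $v_j$ with $j\in D$ are therefore independent with law $\mathcal N(0,\sigma_1^2I_n)$. For an admissible procedure, all other entries of $\hat\theta$ are $\mathcal F$-measurable.

The following estimate underlies all our lower bounds. Its proof bounds the success probability of an arbitrary decoder by $\int\sup_tp_t$, the quantity behind maximal leakage [16]. It then controls this integral by Fisher information, in the spirit of the van Trees inequality [11]. The estimate holds with or without the encoding $\iota$, since $\iota$ is $1$-Lipschitz.

**Proposition A.1.** *Let $I$ be a segment of length $\ell$ along which the derivative of $f$ is continuous and at least $\gamma>0$ in absolute value. Let $0<s\le\ell\sqrt N$, and let $x$ be uniform on $I$ and independent of everything else. Let $Y$ be $\mathcal F$-measurable. On the event that $Y\ge1$ and at least $Y$ dormant neurons satisfy $\xi_j\ge\sigma_0s$ on $I$, every admissible procedure obeys*
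$$\mathbb P\Big(\hat\kappa\,|f(x)-\hat\Phi(x)|\le\delta\gamma s\sqrt Y/N\ \Big|\ \mathcal F\Big)\le6\delta,\qquad\delta>0.$$

*Proof.* Condition on $\mathcal F$ and parametrize $I$ by arc length as $x(t)$, $0\le t\le\ell$. Define $\kappa'$ as in (2.2) for $\hat\theta$, but with the dormant columns of $W_1$ deleted. Then $1\le\kappa'\le\hat\kappa$, and $\kappa'$ is $\mathcal F$-measurable.

*Step 1: the channel.* By (2.1), $\hat\Phi(x(t))=G(Z_t)$ with
$$Z_t=y(t)+\sum_{j\in D}\rho(\xi_j(x(t)))\,v_j,$$
where $G$ and $y$ are $\mathcal F$-measurable. Thus $Z_t$ has law $\mathcal N(y(t),\sigma_1^2a(t)^2I_n)$, where
$$a(t)=\Big(\sum_{j\in D}\rho(\xi_j(x(t)))^2\Big)^{1/2}\ge\sigma_0s\sqrt Y.$$
Since $\rho$ is $1$-Lipschitz, $y$ and $a$ are Lipschitz, and almost everywhere
$$|y'|\le\kappa'\sigma_0\sigma_1N,\qquad|a'|\le\kappa'\sigma_0\sqrt N.\tag{A.1}$$

*Step 2: an arbitrary decoder.* Let $p_t$ be the density of $Z_t$. The function $t\mapsto f(x(t))$ is monotone with slope at least $\gamma$ in absolute value. For each $z$ and $\epsilon>0$, the set $\{t:|f(x(t))-G(z)|\le\epsilon\}$ therefore has length at most $2\epsilon/\gamma$. By Fubini's theorem,
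$$\begin{aligned}\mathbb P\big(|f(x)-\hat\Phi(x)|\le\epsilon\mid\mathcal F\big)&=\frac1\ell\int_{\mathbb R^n}\int_0^\ell\mathbf 1\{|f(x(t))-G(z)|\le\epsilon\}\,p_t(z)\,dt\,dz\\&\le\frac{2\epsilon}{\gamma\ell}\int_{\mathbb R^n}\sup_tp_t(z)\,dz.\end{aligned}\tag{A.2}$$

*Step 3: Fisher information.* Write $Z_t=y+\sigma_1ag$ with $g$ standard Gaussian. For almost every $t$,
$$(\partial_t\log p_t)(Z_t)=\frac{y'\cdot g}{\sigma_1a}+\frac{a'}a\big(|g|^2-n\big).$$
The two terms are uncorrelated. The Cauchy–Schwarz inequality, (A.1) and $n\le N$ give
$$\Big(\int|\partial_tp_t|\,dz\Big)^2\le\frac{|y'|^2}{\sigma_1^2a^2}+\frac{2n(a')^2}{a^2}\le\frac{3(\kappa')^2N^2}{s^2Y}.$$
For each $z$ the map $t\mapsto p_t(z)$ is Lipschitz, so $\sup_tp_t(z)\le p_0(z)+\int_0^\ell|\partial_tp_t(z)|\,dt$. Hence
$$\int\sup_tp_t\,dz\le1+\frac{\sqrt3\,\ell\kappa'N}{s\sqrt Y}.$$

Take $\epsilon=\delta\gamma s\sqrt Y/(\kappa'N)$ in (A.2). Since $s\sqrt Y\le\ell N$ and $\kappa'\ge1$, the probability is at most $2\delta(1+\sqrt3)\le6\delta$. The event in the statement implies $|f(x)-\hat\Phi(x)|\le\epsilon$, because $\kappa'\le\hat\kappa$. ∎

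**Lemma A.2.** *Fix the samples, and let $I,\ell,\gamma,s,x$ be as in Proposition A.1. Suppose that each neuron, with probability at least $q>0$, is dormant and satisfies $\xi_j\ge\sigma_0s$ on $I$. Then*
$$\mathbb E\big[\hat\kappa^2|f(x)-\hat\Phi(x)|^2\big]\ge\frac{\gamma^2s^2q}{288N},\tag{A.3}$$
$$\mathbb P\Big(\hat\kappa\,|f(x)-\hat\Phi(x)|\le\delta\gamma s\sqrt{q/(2N)}\Big)\le6\delta+e^{-Nq/8}.\tag{A.4}$$

*Proof.* The number $Y$ of such neurons is binomial with mean at least $Nq$. Proposition A.1 with $\delta=1/12$ shows that the second moment, given $\mathcal F$, is at least $\gamma^2s^2Y/(288N^2)$. Taking expectations gives (A.3). For (A.4), combine the proposition with the Chernoff bound $\mathbb P(Y<Nq/2)\le e^{-Nq/8}$. ∎

### A.3. Proof of Theorem 3.2 and Remark 3.4

After reflecting coordinates, we may assume that the vertex is $\mathbf 1=(1,\dots,1)$.

*A cube on which $f$ varies.* By Taylor's theorem, there are an index $l_0$ and a nonzero homogeneous polynomial $P$ of degree $k-1$ such that
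$$\partial_{l_0}f(\mathbf 1-hz)=h^{k-1}\big(P(z)+o(1)\big)\quad\text{as }h\to0,$$
uniformly for $z\in[0,1]^d$. Choose a closed axis-parallel cube $Q_0\subset(0,1/(8d))^d$, with side $\ell_0\le1/(16d)$, on which $P$ has no zero. Put $Q_h=\mathbf 1-hQ_0$. There is $h_0\le1$ such that, for $h\le h_0$,
$$|\partial_{l_0}f|\ge\gamma:=ch^{k-1}\quad\text{on }Q_h.$$

*Dormant neurons that are active on this cube.* Let $H_h$ be the event that every sample has some coordinate at most $1-h$. Then $\mathbb P(H_h)\ge1-m(h/2)^d$. Let $Y$ count the neurons for which $(w,b)=(w_j,b_{0j})/\sigma_0$ satisfies
$$w\in\Big[\frac1{4d},\frac1{2d}\Big]^d,\qquad\frac h{8d}\le u:=w\cdot\mathbf 1+b<\frac h{4d}.$$
These conditions define a subset of $[-1,1]^{d+1}$ of volume $(4d)^{-d}h/(8d)$. Hence $Y$ is binomial with parameters $N$ and $q\ge ch$, and is independent of the samples.

For such a neuron, $\xi_j(x)/\sigma_0=u-w\cdot(\mathbf 1-x)$. On $H_h$ we have $w\cdot(\mathbf 1-x_i)\ge h/(4d)>u$ for every $i$, so the neuron is dormant. For $x\in Q_h$ we have $w\cdot(\mathbf 1-x)\le h/(16d)$, so $\xi_j(x)\ge\sigma_0\ell_0h$.

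*From points to norms.* Apply Proposition A.1, with $s=\ell=\ell_0h$, to every segment crossing $Q_h$ in direction $l_0$. On $H_h\cap\{Y\ge1\}$, the fraction of $Q_h$ where $\hat\kappa|f-\hat\Phi|\le\delta\gamma s\sqrt Y/N$ has conditional expectation at most $6\delta$. By Markov's inequality, this fraction is at most $1/2$ with conditional probability at least $1-12\delta$. Since $\varrho(Q_h)=ch^d$, in that case
$$\hat\kappa\,\|f-\hat\Phi\|_{L^p}\ge c\,\delta\,\frac{\sqrt Y}N\,h^{k+d/p}.\tag{A.5}$$

*Proof of (b).* Take $h=h_0(\varepsilon/(3m))^{1/d}$ and $\delta=\varepsilon/36$. Then $\mathbb P(H_h)\ge1-\varepsilon/3$. If $C_\varepsilon$ is large enough, then $\mathbb P(Y<Nq/2)\le e^{-Nq/8}\le\varepsilon/3$. With probability at least $1-\varepsilon$, (A.5) therefore holds with $Y\ge cNh$. This is the asserted bound.

*Proof of (a).* Take $h=h_0m^{-1/d}$ and $\delta=1/24$, so that $\mathbb P(H_h)\ge1/2$. The Paley–Zygmund inequality gives
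$$\mathbb P(Y>Nq/2)\ge\frac14\cdot\frac{(Nq)^2}{Nq+(Nq)^2}\ge\frac18\min\{1,Nq\}.$$
Put $\lambda=Nm^{-1/d}$. Since $Y$ is an integer, $Y\ge c\max\{1,\lambda\}$ on this event. By (A.5), there are $c_1\in(0,1)$ and $c_2>0$ such that
$$\mathbb P\Big(\hat\kappa\,\|f-\hat\Phi\|_{L^p}\ge c_2\max\{1,\sqrt\lambda\}\,N^{-1}m^{-1/p-k/d}\Big)\ge c_1\min\{1,\lambda\}.\tag{A.6}$$
The second moment is thus at least $c\lambda N^{-2}m^{-2/p-2k/d}=cN^{-1}m^{-2\alpha}$. ∎

*Proof of Remark 3.4.* We modify Proposition A.1. Choose the first of the $Y$ neurons, say $j$, and condition also on all columns except $v_j$. Absorb the other neurons into $y$, define $\kappa'$ by deleting only column $j$, and set $a(t)=\xi_j(x(t))\ge\sigma_0s$. Then (A.1) and (A.2) remain valid, and $Z_t$ is uniform on the cube with centre $y(t)$ and half-side $\sigma_1a(t)$.

Split $[0,\ell]$ into at most $1+\ell\kappa'N^2/s$ intervals of length at most $s/(\kappa'N^2)$. On one such interval, let $t_0$ minimize $a$. By (A.1), every $p_t$ there is supported in the cube with centre $y(t_0)$ and half-side $(1+2/N)\sigma_1a(t_0)$. Each is also bounded by $(2\sigma_1a(t_0))^{-n}$. The interval therefore contributes at most $(1+2/N)^n\le e^2$ to $\int\sup_tp_t$.

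Taking $\epsilon=\delta\gamma s/(\kappa'N^2)$ in (A.2) gives
$$\mathbb P\big(\hat\kappa\,|f(x)-\hat\Phi(x)|\le\delta\gamma s/N^2\mid\mathcal F\big)\le4e^2\delta.$$
The bound $q\ge ch$ also holds for the uniform law. The proof of (b) now applies with $N^{-2}$ in place of $\sqrt Y/N$, and with $\delta=\varepsilon/(24e^2)$. ∎

### A.4. Proof of Corollary 3.3

Fix one parameter and let $g_1,g_2,\dots$ be its stochastic gradients. The bias-corrected moments of Adam satisfy
$$|\hat m_t|\le\sum_{i=0}^{t-1}\beta_1^i|g_{t-i}|,\qquad\hat v_t\ge(1-\beta_2)\sum_{i=0}^{t-1}\beta_2^ig_{t-i}^2.$$
By the Cauchy–Schwarz inequality, $|\hat m_t|\le B\sqrt{\hat v_t}$ with $B=((1-\beta_2)(1-\beta_1^2/\beta_2))^{-1/2}$. Each parameter therefore moves by at most $BS$ in total. So $W_0$ moves by at most $BS\sqrt{Nd}$ in spectral norm, and $W_1$ by at most $BSN$. It follows that
$$\hat\kappa\le C\,\Gamma\,\kappa(\theta^0).$$
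The high-probability claim follows from (2.3) and Theorem 3.2(b), each applied with failure probability $\varepsilon/2$.

For the mean, the event in (A.6) has probability at least $c_1\min\{1,\lambda\}\ge c_1m^{-1/d}$. By (2.3), $\kappa(\theta^0)\le C\log(2m)$ outside an event of probability at most $c_1m^{-1/d}/2$. Intersecting the two events gives
$$\mathbb E\|f-\hat\Phi\|_{L^p}\ge\frac{c\,\min\{\lambda,\sqrt\lambda\}\,N^{-1}m^{-1/p-k/d}}{\Gamma\log(2m)}.$$
Finally, $\min\{\lambda,\sqrt\lambda\}\ge\sqrt N\,m^{-1/d}$. ∎

### A.5. Proof of Theorem 3.5

*The size of the noise.* Let $a(x)^2=\sum_{j\in D}\rho(\xi_j(x))^2$. We claim that
$$\mathbb E\|a\|_{L^2}^2\le C\sigma_0^2Nm^{-1-3/d},\qquad\mathbb P(a\not\equiv0)\le CNm^{-1/d}.\tag{A.7}$$
By scaling, take $\sigma_0=1$. For one neuron $\xi(x)=w\cdot x+b$, set $u=b+\|w\|_1=\sup_{\mathcal U}\xi$ and $q=\varrho\{\xi\ge0\}$. Given $(w,b)$, the neuron is dormant with probability $(1-q)^m$.

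If $u\le0$, then $\rho(\xi)\equiv0$. If $u\ge2\|w\|_1$, then $q=1$. In the remaining case,
$$q\ge\Big(\frac u{2\|w\|_1}\Big)^d,\qquad\|\rho(\xi)\|_{L^2}^2\le u^2q.$$
We have $q(1-q)^m\le m^{-1}e^{-mq/2}$, and the conditional density of $u$ given $w$ is at most $1$. Also, for $i\in\{0,2\}$,
$$\int_0^\infty u^i\exp\Big(-\frac m2\Big(\frac u{2\|w\|_1}\Big)^d\Big)du=C\|w\|_1^{i+1}m^{-(i+1)/d}.$$
Averaging over $w$ and summing over the neurons proves (A.7).

*The first two layers.* Each neuron is active at $x_1$ with probability $1/2$, independently. By Hoeffding's inequality, at least $N/4\ge d$ neurons are not dormant, except with probability $e^{-N/8}$. On the exceptional event, return $\theta^0$.

Otherwise, reassign $d$ non-dormant neurons to compute $\sigma_0\sqrt N(x_l+1)$ for $l=1,\dots,d$, where $x_l$ now denotes a coordinate of the input. Set the other non-dormant neurons to zero. Let $M=\lfloor N/d\rfloor$ and choose disjoint groups $J_1,\dots,J_d$ of $M$ second-layer neurons. Connect the $l$th reassigned neuron to each member of $J_l$ with weight $K\sigma_1\sqrt{N/M}$. Set all other entries of the non-dormant columns of $W_1$ to zero.

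The modified blocks of $W_0$ and $W_1$ have norms $\sigma_0\sqrt N$ and $K\sigma_1\sqrt N$. Hence $\hat\kappa\le4K\kappa(\theta^0)$.

Choose $T\ge0$ with $\mathbb E\rho(g-T)^2\le1/M$ for a standard normal $g$. Give all second-layer neurons the bias $B=\sigma_1T\sup_{\mathcal U}a$. The preactivation of neuron $i\in J_l$ is then
$$z_i=B+A(x_l+1)+\nu_i,\qquad A=K\sigma_0\sigma_1N/\sqrt M.$$
Given $\mathcal F$ and $x$, the $\nu_i$ are independent with law $\mathcal N(0,\sigma_1^2a(x)^2)$. Define
$$\hat x_l=\frac1{AM}\sum_{i\in J_l}\big(\rho(z_i)-B\big)-1=x_l+\frac1{AM}\sum_{i\in J_l}\big(\nu_i+\rho(-z_i)\big).$$
We have $0\le\rho(-z_i)\le\rho(-\nu_i-B)$. By the choice of $T$, the averages of $\nu_i$ and of $\rho(-z_i)$ over $J_l$ each have conditional second moment at most $\sigma_1^2a(x)^2/M$. Therefore
$$\mathbb E\big[|\hat x-x|^2\mid\mathcal F\big]\le\frac{4d\,a(x)^2}{K^2\sigma_0^2N^2}.\tag{A.8}$$

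*The remaining layers.* One layer of $2d$ neurons projects $\hat x$ onto $[-1,1]^d$. By Hanin and Sellke [14], every continuous function on this cube can be approximated uniformly, to any accuracy, by a ReLU network with hidden width $d+1$. Append such a network approximating $f$ to accuracy $\zeta$. Any further layers pass its output on through $t=\rho(t)-\rho(-t)$. Then
$$|f(x)-\hat\Phi(x)|\le\zeta+\operatorname{Lip}(f)\,|\hat x-x|.$$
No choice above uses the dormant columns, so the procedure is admissible. Part (a) follows from (A.7), (A.8) and Markov's inequality. If $a\equiv0$, then $\hat x=x$, which gives (b). ∎

### A.6. Proof of Theorem 3.6

Let $|\partial_{l_0}f|\ge\gamma>0$ on $Q$. Divide $Q$ into $\lceil(2m)^{1/d}\rceil^d$ congruent cells of half-side $r$, so that $cm^{-1/d}\le r\le1$. At least half of the cells have no sample in their interior. Fix such a cell, with centre $z$, and put $r'=r/(20\sqrt d)$.

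Writing each pair of weights in polar coordinates, a preactivation takes the form
$$\xi(x)/\sigma_0=u-\sum_{l=1}^dR_l\big(1-\cos\pi(x_l-\phi_l)\big),\qquad u=b+\sum_{l=1}^dR_l.$$
Here $b$ is standard normal, each $R_l$ has a positive density on $(0,\infty)$, each $\phi_l$ is uniform modulo $2$, and all are independent. Hence the event
$$1\le R_l\le2\ \text{ and }\ |\phi_l-z_l|\le r'\ \text{ for all }l,\qquad r^2/4\le u\le r^2/2,$$
has probability $q\ge cr^{d+2}$.

On this event we use $2t^2\le1-\cos\pi t\le5t^2$ for $|t|\le1$. Every sample differs from $\phi$ by more than $r/2$, modulo $2$, in some coordinate. So $\xi/\sigma_0<u-r^2/2\le0$ at every sample, and the neuron is dormant. On the small cube $\|x-z\|_\infty\le r'$,
$$\xi(x)/\sigma_0\ge\frac{r^2}4-10d(2r')^2=\frac{3r^2}{20}\ge s:=\frac{r^2}{10\sqrt d}.$$

Lemma A.2 thus applies to every segment crossing the small cube in direction $l_0$, with $\ell=2r'\ge s$. Moreover, $s\sqrt q\ge cm^{-1/2-3/d}$. The union $Q'$ of the small cubes has measure at least $c$, so integrating (A.3) over $Q'$ proves the first claim.

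For the second claim, take $\delta=\varepsilon/24$ and $C_\varepsilon$ large enough that the right-hand side of (A.4) is at most $\varepsilon/2$. By Markov's inequality, with probability at least $1-\varepsilon$ the asserted bound holds on at least half of $Q'$. ∎

### A.7. Proof of Theorem 3.7

Proposition A.1 and Lemma A.2 do not use the Gaussian law of $b_0$, so they remain valid when $b_0=0$. Let $x_0$ be an independent uniform point. Let $I$ be the segment of length $1$ through $x_0$ in the first coordinate direction.

*Geometry of the samples.* Put $d'=d-1$ and $e=\mathbf 1/\sqrt{d'}\in\mathbb R^{d'}$. For $0\le i\le m$, write the last $d'$ coordinates of $x_i$ as $\sqrt{d'}(e/2+u_i)$. For a small $\zeta>0$, chosen below, let $\mathcal E$ be the event that
$$|e\cdot u_i|\le\zeta\ \text{ and }\ \big||u_i|^2-\tfrac1{12}\big|\le\zeta\quad(0\le i\le m),\qquad|u_0\cdot u_i|\le\zeta\quad(1\le i\le m).$$
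This event depends only on the samples and $I$. Each quantity is an average of $d'$ independent centred variables with range at most $1$. By Hoeffding's inequality,
$$\mathbb P(\mathcal E^c)\le6(m+1)\exp(-2d'\zeta^2)\le1/m$$
when $d\ge C\log m$. Fix samples and a segment for which $\mathcal E$ holds.

*The probability of a suitable neuron.* Let $R=\sqrt{2\log(8m)}$. The symmetric set
$$\mathcal T=\{g\in\mathbb R^{d'}:\ |g\cdot e|\le3,\ |g\cdot u_0|\le3,\ |g\cdot u_i|\le R|u_i|\text{ for }1\le i\le m\}$$
has standard Gaussian measure at least $1-2/9-1/4\ge1/2$. For $0<t<1$, define
$$\mu=R\Big(-\frac{1+t}{\sqrt3}\,e+\sqrt{12}\,(1+t)^2u_0\Big).$$
For $w'\in\mu+\mathcal T$, direct expansion gives the following, with absolute implied constants:
$$\begin{aligned}w'\cdot(e/2+u_i)&\le-R\big(t/\sqrt{12}-O(\zeta)\big)+3/2\qquad(1\le i\le m),\\w'\cdot(e/2+u_0)&\ge R\big(t(1+t)/\sqrt{12}-O(\zeta)\big)-9/2,\\|\mu|^2&=R^2\big((1+t)^2/3+(1+t)^4+O(\zeta)\big).\end{aligned}$$
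Choose $t$ and then $\zeta$ small in terms of $\eta$, and take $m\ge C$. The first expression is then at most $-3$, the second is at least $3$, and $|\mu|^2\le(4/3+\eta)R^2$.

By the symmetry of $\mathcal T$, a standard Gaussian vector $g$ satisfies the classical shift inequality (see, e.g., [17])
$$\mathbb P(g\in\mu+\mathcal T)=\exp(-|\mu|^2/2)\,\mathbb E\big[\cosh(\mu\cdot g)\,\mathbf 1_{\mathcal T}(g)\big]\ge\tfrac12(8m)^{-4/3-\eta}.$$

Now measure the parameters of a neuron in units of $\sigma_0$. Suppose its last $d'$ weights lie in $\mu+\mathcal T$, and its first weight and its bias lie in $[-1,1]$. The latter condition is independent of the former and has probability at least $1/3$. Then
$$\xi(x_i)/\sigma_0\le2-3\sqrt{d'}<0\quad(1\le i\le m),\qquad\xi/\sigma_0\ge3\sqrt{d'}-2\ge\sqrt{d'}\quad\text{on }I.$$
For $m\ge C$, Lemma A.2 therefore applies on $\mathcal E$ with
$$\ell=1,\qquad s=\sqrt{d'}\le\sqrt N,\qquad q=m^{-4/3-2\eta}.$$

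*Conclusion.* Averaging (A.3) over the samples and $I$ proves the first claim. If $N\ge m^{4/3+3\eta}$, then (A.4) gives
$$\mathbb P\Big(\hat\kappa\,|f(x_0)-\hat\Phi(x_0)|\le\delta\gamma\sqrt{d'/(2N)}\;m^{-2/3-\eta}\Big)\le6\delta+\exp(-m^\eta/8)+1/m.$$
For $\delta=\varepsilon^2/12$ and $m\ge C$, this is at most $\varepsilon^2$. Markov's inequality, applied to the measure of the set of such $x_0$, proves the second claim. ∎
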